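# An exponential gap for the slack matrix SDP for inscribability in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gouveia, Hare, and Wiebe expressed inscribability of a polytope as a rank minimization problem. They approximated it by a semidefinite program (SDP) whose objective is the trace minus a weighted sum of slack entries, and found weights that make the SDP tight for polygons, simplices, cubes, and cross-polytopes. We show that tightness fails by an exponential margin already in dimension four. For infinitely many $n$, we construct an inscribable, non-simplicial 4-polytope with $n$ vertices such that the matrix of every inscription can be replaced by a feasible matrix with the same slack entries and a trace smaller by a factor $2^{\Omega(n)}$. For large $n$, no inscription is therefore optimal for any real weights. The same holds if the trace is replaced by a positive definite linear objective of subexponential condition number.

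## 1 Introduction

A polytope is *inscribable* if some polytope of the same combinatorial type has all its vertices on a sphere. Steinitz [11] found non-inscribable 3-polytopes, and Rivin [10] characterized the inscribable ones by linear conditions on hyperbolic dihedral angles. No comparable description is known in higher dimensions; see [9] for a survey. Firsching [6] inscribed many small polytopes by nonlinear optimization.

Chen, Gouveia, Hare, and Wiebe [3] proposed a convex approach. They showed that the inscriptions of a $d$-polytope correspond to certain positive semidefinite matrices of rank $d+1$ having a slack matrix as a block. They then replaced the rank by the trace, and the positivity of the slack entries by a weighted reward. For four families of polytopes they gave weights for which an inscription is optimal. For other polytopes they tuned the weights numerically and suggested looking for better tuning methods. This raises the question of whether good weights always exist.

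We prove that good weights need not exist for 4-polytopes, and that the failure can be exponentially large. The proof is geometric. We construct 4-polytopes whose inscriptions are all exponentially thin, with every facet near the origin almost perpendicular to the thin direction. Stretching such a polytope shortens its long facet normals without changing its slack matrix.

To force thinness, we place three facets around an edge. The combinatorial type of each facet forces its dihedral angle at that edge to be at least $2\pi/3-2^{-\Omega(n)}$. Convexity keeps the sum of the three angles below $2\pi$, so the three facets lie almost in one hyperplane.

Several ingredients have precedents. Our basic graph gadget uses Steinitz's counting argument [11] and plays a role like that of Tutte's fragment [12] for Hamiltonian cycles. The link between Rivin's conditions and Hamiltonian cycles was developed by Dillencourt and Smith [4]. Angle sums around faces of codimension three appear in the scribability obstructions of Chen and Padrol [2], and Doolittle et al. [5] derive obstructions in dimension four from the geometry of inscribed faces. Adiprasito, Padrol, and Theran [1] proved universality for spaces of inscriptions in unbounded dimension. None of these works concerns the SDP, and we know of no earlier 4-dimensional example for which all weights fail.

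Section 2 recalls the SDP and states the main theorem. Section 3 constructs 3-polytopes with forced dihedral angles, and Section 4 assembles them into thin 4-polytopes. Section 5 derives the lower bounds, and Section 6 lists what remains open. Routine cut computations are in Appendix A.

### 1.1 Notation

We write $\mathbb 1$ for an all-one vector or matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Graphs are simple and have at least four vertices. For a vertex set $U$, the *cut* $\partial U$ consists of the edges with exactly one end in $U$. It is *nontrivial* if both sides have at least two vertices. For edge weights $\omega$, we write $\omega(\partial U)$ for the total weight of the cut.

## 2 The SDP approximation and the main theorem

Let $P$ be a $d$-polytope with $n$ vertices and $m$ facets. Let $I^z$ be the set of pairs $(i,j)$ such that vertex $i$ lies on facet $j$. Let $\mathcal F$ be the set of matrices
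$$
X=\begin{bmatrix}1&\mathbb 1^\top&\mathbb 1^\top\\ \mathbb 1&A&S\\ \mathbb 1&S^\top&B\end{bmatrix}\succeq0
$$
with $S\in\mathbb R^{n\times m}$, $S_{ij}=0$ for $(i,j)\in I^z$, and $A_{ii}=2$ for all $i$. The rank minimization problem of [3] is
$$
\min\{\operatorname{rank}X:\ X\in\mathcal F,\ S_{ij}>0\text{ for }(i,j)\notin I^z\},\tag{1}
$$
and its SDP approximation is
$$
\min\Big\{\operatorname{tr}X-\sum_{(i,j)\notin I^z}\lambda_{ij}S_{ij}:\ X\in\mathcal F\Big\}.\tag{2}
$$
The weights $\lambda_{ij}$ are nonnegative in [3]. We allow any real values.

An *inscription* of $P$ is a realization with vertices $v_i$ on the unit sphere and the origin in its interior. Write its facet inequalities as $1-h_j^\top y\ge0$. Its *inscription matrix* is the Gram matrix of the vectors $(1,0)$, $(1,v_i)$, and $(1,-h_j)$. For this matrix,
$$
S_{ij}=1-h_j^\top v_i,\qquad \operatorname{tr}X=1+2n+m+\sum_j\|h_j\|^2.\tag{3}
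$$
By [3, Theorem 3 and its proof], the feasible points of (1) of rank $d+1$ are exactly the inscription matrices, and no feasible point has smaller rank.

**Theorem 1.** *For every $k\ge4$ there is an inscribable 4-polytope $P_k$ with $n=984k+377$ vertices such that every inscription matrix $X$ of $P_k$ has the following properties.*

1. *Some diagonal entry of $X$ is at least $4^k/121$.*
2. *There is a matrix $X'\in\mathcal F$ of rank at most 6, with the same block $S$ as $X$, such that*
$$
\operatorname{tr}X'\le\eta_k\operatorname{tr}X,\qquad\text{where }\eta_k=600\,n^2\,4^{-k}.
$$

Here $\eta_k=2^{-\Omega(n)}$, and $\eta_k<1/2$ for $k\ge20$. We have not optimized the constants.

## 3 Forcing dihedral angles in dimension three

### 3.1 Admissible weights

Edge weights $\omega$ on a planar graph are *admissible* if

- $0<\omega_e<1$ for every edge $e$;
- $\omega(\partial v)=2$ for every vertex $v$;
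- $\omega(\partial U)>2$ for every nontrivial cut.

They are *weakly admissible* if these conditions hold with non-strict inequalities. The indicator vector of a Hamiltonian cycle is weakly admissible.

A graph with admissible weights is 3-connected. Indeed, its degrees are at least three. If deleting at most two vertices left two components, their cuts would be nontrivial and would have total weight above 4, which the deleted vertices cannot carry.

We regard the unit ball as the Klein model of hyperbolic space, so that inscribed 3-polytopes are ideal polyhedra.

**Theorem 2** (Rivin [10]; see [7, Theorems 1 and 2]). *A 3-connected planar graph is the graph of an ideal polyhedron with interior dihedral angles $\pi(1-\omega_e)$ if and only if $\omega$ is admissible. The polyhedron is unique up to hyperbolic isometry.*

The cut condition is usually stated only for circuits of the dual graph, that is, for minimal cuts. Every other nonempty cut is a disjoint union of at least two minimal cuts, so the two formulations agree.

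We repeatedly use the following standard fact about incidence matrices.

$(*)$ On a connected non-bipartite graph, real edge weights can be chosen with any prescribed sums at the vertices.

A *gadget* is a planar graph $H$ with a *root* $o$ of degree three such that $H-o$ is connected and non-bipartite. It *accepts* a triple if it has admissible weights taking these three values at the root. By $(*)$, the accepted triples form an open subset of the plane of triples with sum 2.

To *substitute* $H$ for a degree-three vertex $u$ of a planar graph $G$, match the edges at $u$ with those at $o$, delete both vertices, and join the matched edges. The result is planar for every matching, since $H$ may be reflected.

**Lemma 3.** *Let $\omega$ be admissible on $G$, and let $F$ be an edge set such that $G-F$ is connected and non-bipartite. At some degree-three vertices of $G$, substitute gadgets that accept the weights at those vertices. Then the resulting graph has admissible weights that are arbitrarily close to $\omega$ on the edges of $G$ and equal to $\omega$ on $F$.*

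*Proof.* Acceptance is an open condition, and the hypothesis on $F$ survives substitution. It therefore suffices to substitute one gadget $H$ at one vertex $u$.

Combine the weights of $G$ and $H$, and let $K=V(H)\setminus\{o\}$. The edge bounds and vertex equations hold, and $\omega(\partial K)=2$. We claim that every other nontrivial cut $\partial U$ has weight above 2.

If one of its sides lies inside $K$ or outside $K$, it is a nontrivial cut of $H$ or $G$. Otherwise, the usual inequalities for cuts give
$$
\begin{aligned}
\omega(\partial U)+2&\ge\omega(\partial(U\cap K))+\omega(\partial(U\cup K)),\\
\omega(\partial U)+2&\ge\omega(\partial(K\setminus U))+\omega(\partial(U\setminus K)).
\end{aligned}
$$
Each term on the right is the weight of a nonempty cut of $G$ or $H$, so it is at least 2. Since $|K|\ge3$, one of $U\cap K$ and $K\setminus U$ defines a nontrivial cut of $H$. This proves the claim.

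By $(*)$, choose weights $\xi$ on $G$, zero on $F$, with sum 1 at $u$ and sum 0 at every other vertex. Again by $(*)$, extend them over $H-o$ so that all vertex sums in the new graph vanish. Then $\xi(\partial K)=1$, and adding a small positive multiple of $\xi$ gives admissible weights. ∎

### 3.2 Gadgets

#### 3.2.1 The comparator

The *comparator* $T$ has vertices $b_0,b_1,b_2,b_3,w_1,w_2,w_3,t_1,t_2,t_3$ and root $o$. Its edges are

- $b_iw_j$ for all $i\ne j$;
- the triangle $t_1t_2t_3$, together with $b_1t_1$ and $b_2t_2$;
- the *high* edge $ob_3$, the *low* edge $ow_1$, and the *control* edge $ot_3$.

To draw $T$ in the plane, truncate one vertex of a cube to the triangle $t_1t_2t_3$, subdivide $t_3b_3$ by $o$, and join $o$ to $w_1$.

**Lemma 4.** *Wherever $T$ is substituted, all admissible weights satisfy*
$$
\omega_{\rm high}>1-\omega_{\rm control}/2.
$$
*Moreover, $T$ accepts every triple in $(0,1)^3$ with sum 2 and $\omega_{\rm high}>\omega_{\rm low}$.*

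*Proof.* Subtracting the vertex equations at the $w_j$ from those at the $b_i$ gives
$$
\omega_{\rm high}+\omega_{b_1t_1}+\omega_{b_2t_2}-\omega_{\rm low}=2.
$$
Thus $\omega_{\rm high}>\omega_{\rm low}$. The cut around the gadget gives $\omega_{\rm high}+\omega_{\rm low}+\omega_{\rm control}\ge2$, and the first assertion follows.

In the order (high, low, control), the stated triples form the interior of the triangle with corners $(1,1,0)$, $(1,0,1)$, and $(\frac12,\frac12,1)$. Appendix A.1 gives weakly admissible weights for each corner, as well as one admissible weighting. Every interior triple comes from a convex combination of these four weightings in which the admissible one has a positive coefficient. Such a combination is admissible. ∎

#### 3.2.2 A gadget that forces weight almost 2/3

Put $\tau_k=\frac13+\frac23\,4^{-k}$, so that $\tau_0=1$ and $\tau_{k+1}=(1+\tau_k)/4$.

**Lemma 5.** *For each $k\ge0$ there is a gadget $E_k$ with $41k+4$ vertices that accepts $(\frac23,\frac23,\frac23)$. It has a marked root edge whose weight exceeds $1-\tau_k$ in every admissible weighting of a graph in which $E_k$ is substituted.*

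*Proof.* Take $E_0=K_4$. For the inductive step, take three concentric cycles
$$
(z,s,y,s'),\qquad(u_0,\dots,u_7),\qquad(v_0,\dots,v_3).
$$
Add the edges $zu_0$, $su_2$, $yu_4$, $s'u_6$, and $v_iu_{2i+1}$ for $0\le i\le3$. Call this cubic graph $D$. Choose $u_5$ as the root and mark $u_4u_5$. We obtain $E_{k+1}$ by substituting

- $E_k$ for $u_0$, with its marked edge going to $z$;
- comparators for $s$ and $s'$, with control edges going to $z$ and high edges to $y$;
- a comparator for $u_4$, with control edge going to $y$ and high edge to the root.

The number of vertices is $16+3\cdot9+(41k+2)=41(k+1)+4$.

In any admissible weighting, the equation at $z$ gives $\omega_{zs}+\omega_{zs'}<1+\tau_k$. Lemma 4 and the equation at $y$ then give $\omega_{yu_4}<(1+\tau_k)/2$. By Lemma 4 again, the marked edge has weight above $1-\tau_{k+1}$.

For acceptance, start with weight $2/3$ on all edges of $D$. This is admissible by Appendix A.2. Define $\xi$ to be zero on the root edges, and set
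$$
\begin{gathered}
\xi_{sy}=\xi_{s'y}=-1,\qquad \xi_{su_2}=\xi_{s'u_6}=\xi_{u_4u_3}=-2,\\
\xi_{zs}=\xi_{zs'}=3,\qquad\xi_{zu_0}=-6,\qquad\xi_{yu_4}=2.
\end{gathered}
$$
The sums at $z,s,y,s',u_4,u_5$ vanish. The other ten vertices induce a connected graph containing a pentagon, so $(*)$ extends $\xi$ with all vertex sums zero.

After adding a small positive multiple of $\xi$, the high weight exceeds the low weight at each comparator, and the triple at $u_0$ is still accepted by $E_k$. Apply Lemma 3 with $F$ consisting of two root edges. This preserves all three root weights. ∎

### 3.3 The graph of the three large facets

Define a graph $D'$ on four concentric cycles as follows.

- $C_1$ is $(p_0,q_1,q_2,q_3,p_\infty,q_3',q_2',q_1')$, with the chord $p_0p_\infty$ drawn inside it.
- $C_2$ has 14 vertices. Six are joined in cyclic order to $q_1,q_2,q_3,q_3',q_2',q_1'$. The four joined to $q_1,q_3,q_3',q_1'$ are called *$y$-vertices*. Each $y$-vertex is flanked on $C_2$ by two further vertices of its own.
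- $C_3$ has 12 vertices. For each $y$-vertex it has a *$z$-vertex*, joined to the two flanking vertices of that $y$-vertex. Each $z$-vertex is flanked on $C_3$ by two further vertices of its own.
- $C_4$ has eight vertices, joined in cyclic order to the eight flanking vertices of $C_3$.

Substitute a comparator for each flanking vertex of $C_2$, with high edge going to its $y$-vertex and control edge to its $z$-vertex. Substitute $E_k$ for each flanking vertex of $C_3$, with marked edge going to its $z$-vertex.

The resulting graph $G_k$ has $42+8\cdot9+8(41k+2)=328k+130$ vertices. The chord $p_0p_\infty$ lies on two pentagonal faces. There is an involutive automorphism $\sigma$ that fixes $p_0,p_\infty$ and exchanges $q_i$ with $q_i'$.

**Lemma 6.** *All admissible weights on $G_k$ satisfy*
$$
\omega_{p_0p_\infty}<\tfrac13+\tfrac83\,4^{-k},\qquad \omega_e>1-\tau_k\quad\text{for the eight edges }e\text{ of the cycle }C_1.
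$$
*There are $\sigma$-invariant admissible weights with $\omega_{p_0p_\infty}>1/3$.*

*Proof.* Let $s_i$ and $s_i'$ be the weights of the edges from $q_i$ and $q_i'$ to $C_2$. By Lemma 5, the two control edges at a $z$-vertex have total weight below $2\tau_k$. Lemma 4 and the equations at the $y$-vertices give
$$
s_1,s_3,s_1',s_3'<\tau_k.
$$
Every edge of the cycle $C_1$ meets one of the degree-three vertices $q_1,q_3,q_1',q_3'$, so its weight exceeds $1-\tau_k$.

The alternating sum of the vertex equations along $C_1$ gives
$$
2\omega_{p_0p_\infty}=s_1+s_3+s_1'+s_3'-s_2-s_2'.
$$
The six numbers $s_i,s_i'$ are the weights of a nontrivial cut, so their sum exceeds 2. Hence
$$
\omega_{p_0p_\infty}<s_1+s_3+s_1'+s_3'-1<4\tau_k-1=\tfrac13+\tfrac83\,4^{-k}.
$$

For existence, let $1/3<t<1/2$ and weight $D'$ as follows.

| Edges | Weight |
|---|---|
| Cycles $C_1$ and $C_2$ | $1-t/2$ |
| Cycles $C_3$ and $C_4$ | $1-t$ |
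| Between $C_3$ and $C_4$ | $2t$ |
| All others, including the chord | $t$ |

These weights are admissible by Appendix A.2. Fix $t$ so close to $1/3$ that $E_k$ accepts the triples at the flanking vertices of $C_3$.

Deleting the edges of $C_2$ leaves two components, each containing a pentagon. By $(*)$, we can slightly decrease the low edges, keep the other edges of $C_2$ fixed, and restore all vertex equations. The comparators then accept their triples.

Lemma 3 with $F=\varnothing$ gives admissible weights on $G_k$ with $\omega_{p_0p_\infty}>1/3$. Average them with their image under $\sigma$. ∎

## 4 Thin 4-polytopes

From now on $k\ge4$ and $\delta=11\cdot2^{-k}<1$.

### 4.1 Construction

Take an ideal polyhedron with graph $G_k$. Project its vertices stereographically from $p_\infty$, and translate $p_0$ to the origin. The finite vertices lie in a planar sector of angle $\alpha=\pi(1-\omega_{p_0p_\infty})$. One boundary ray contains $q_1,q_2,q_3$ in this order, and the other contains $q_1',q_2',q_3'$. All remaining nonzero vertices lie in the open sector.

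Use the invariant weights of Lemma 6, so that $\alpha<2\pi/3$. By uniqueness in Theorem 2, $\sigma$ is induced by a similarity of the plane fixing the origin. Its ratio is 1 because $\sigma$ is an involution. Thus $\|q_i\|=\|q_i'\|$.

Since $\alpha<2\pi/3$, there are three linearly independent unit vectors in $\mathbb R^3$ with pairwise angle $\alpha$. Place a congruent copy of the planar configuration in each two-dimensional face of the cone they generate. The copies agree along the three rays. Map these points and $\infty$ to $S^3$ by inverse stereographic projection, and let $P_k$ be their convex hull.

The three supporting planes of the cone correspond to supporting hyperplanes of $P_k$. Hence $P_k$ is an inscribed 4-polytope with these combinatorial properties:

- it has three facets $Q_1,Q_2,Q_3$ with graph $G_k$, which together contain all its vertices;
- these facets share the edge $p_0p_\infty$ and meet pairwise in the distinguished pentagons.

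It has $3(328k+130)-4-9=984k+377$ vertices.

### 4.2 The geometry of an arbitrary inscription

Fix any inscription of $P_k$. Project stereographically from $p_\infty$ to $\mathbb R^3$, and translate $p_0$ to the origin.

The finite vertices of $Q_i$ lie in a sector of angle $\alpha_i$ in a plane $\Pi_i$. Sectors $i$ and $j$ share a boundary ray $R_{ij}$. The three planes are distinct, so the sectors bound a simplicial cone. Let $\nu_i$ be its inward unit normal along $\Pi_i$.

**Lemma 7.** *For all $i,j$, we have $0.4\le-\cos\alpha_i\le0.6$, $\sin\alpha_i\ge0.8$, and $\|\nu_i-\nu_j\|\le\delta$.*

*Proof.* Put $\varepsilon=\frac{8\pi}3\,4^{-k}<0.033$. Each $Q_i$ is inscribed in a 2-sphere, so Theorem 2 and Lemma 6 give $\alpha_i>2\pi/3-\varepsilon$. The face angles of the cone sum to less than $2\pi$. Therefore $\alpha_i<2\pi/3+2\varepsilon$, which gives the first two assertions, and
$$
0<2\pi-\alpha_1-\alpha_2-\alpha_3<3\varepsilon.
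$$
By the spherical law of cosines,
$$
\|\nu_1-\nu_2\|^2=2\,\frac{\cos\alpha_3-\cos(2\pi-\alpha_1-\alpha_2)}{\sin\alpha_1\sin\alpha_2}\le12\varepsilon\le\delta^2.
$$
The other pairs are symmetric. ∎

The second inequality in Lemma 6 makes the dihedral angles along $C_1$ acute. We use this to control the other facets, beginning with a planar estimate.

**Lemma 8.** *Let $\varphi(x)=\mu\|x\|^2-2\bar c^\top x+\beta$ on $\Pi_i$, where $\bar c\in\Pi_i$ and $\mu,\beta\ge0$. Suppose $\varphi$ is nonnegative at all finite vertices of $Q_i$ and vanishes at a vertex $v$ in the open sector. Put $\rho=(\|\bar c\|^2-\mu\beta)^{1/2}$. If $e$ is the inward unit normal in $\Pi_i$ of either boundary ray, then $\bar c^\top e\ge\rho/3$.*

*Proof.* The number $\rho$ is real because
$$
2\bar c^\top v=\mu\|v\|^2+\beta\ge2\sqrt{\mu\beta}\,\|v\|.\tag{4}
$$

Let $R$ be a boundary ray with unit direction $r$ and inward normal $e$. Its vertices divide it into three segments and one unbounded interval, which we call *gaps*. Each gap corresponds to an edge of $C_1$.

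The angle at which $v$ sees a gap equals the hyperbolic dihedral angle, along that edge, between the pentagon and the plane through $v$. For a bounded gap, this is the equality of opposite dihedral angles in the ideal tetrahedron formed by its ends, $v$, and $\infty$. For the unbounded gap, it is the equality of alternate angles. By convexity and Lemma 6, the angle is less than $\pi\tau_k<3\pi/8$.

If $\varphi\ge0$ on the line $\mathbb Rr$, its discriminant there is nonpositive, which gives $(\bar c^\top e)^2\ge\rho^2$. Write $v=sr+te$ with $t>0$. Then $2t\,\bar c^\top e=\varphi(sr)+\mu t^2\ge0$, so $\bar c^\top e\ge\rho$.

Otherwise, $\varphi$ is negative on a nonempty open interval $J$ of this line and nonnegative on the rest of it. By the inscribed angle theorem, $v$ sees $J$ at an angle $\theta$ with
$$
\bar c^\top e=\rho\cos\theta.
$$
This includes the case $\mu=0$, in which $J$ is a half-line. Since $J$ contains no vertex, it lies in a gap or in $-R$. If it lies in a gap, then $\cos\theta\ge\cos(3\pi/8)>1/3$, as required.

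Suppose $J\subseteq-R$. Then $\theta$ is at most the angle between $v$ and $R$. If $R$ is the ray nearer to $v$, this angle is at most $\alpha_i/2<3\pi/8$. This proves the lemma for the nearer ray.

Finally, suppose that $R$ is the farther ray and $J\subseteq-R$. Since $\mu,\beta\ge0$, we have $\bar c^\top r<0$. The nearer ray has inward normal $e'=(\sin\alpha_i)r-(\cos\alpha_i)e$, so
$$
\rho/3\le\bar c^\top e'\le(-\cos\alpha_i)\,\bar c^\top e.
$$
As $0<-\cos\alpha_i<1$, the conclusion follows. ∎

For affine functions $g(y)=s-a^\top y$ and $g'(y)=s'-a'^\top y$ on $\mathbb R^4$, define the Lorentz product
$$
[g,g']=a^\top a'-ss'.
$$
After stereographic projection and multiplication by a fixed positive function, $g$ becomes a polynomial $\mu\|x\|^2-2c^\top x+\beta$ on $\mathbb R^3$, with $\mu=g(p_\infty)$. In these coordinates,
$$
[g,g']=c^\top c'-\tfrac12(\mu\beta'+\mu'\beta).\tag{5}
$$
To check this, put $p_\infty=(0,0,0,1)$, substitute $y=(2x,\|x\|^2-1)/(\|x\|^2+1)$, and multiply by $\|x\|^2+1$. The right side of (5) is unchanged by translations of $x$.

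Every facet normal has $\|h_j\|>1$. We normalize its *facet function* as
$$
g(y)=\frac{1-h_j^\top y}{\sqrt{\|h_j\|^2-1}},
$$
so that $[g,g]=1$. The facet function $f_i$ of $Q_i$ corresponds to the polynomial $2\nu_i^\top x$.

**Lemma 9.** *Every facet function $g$ satisfies $1-[g,f_j]^2\le25\delta^2$ for $j=1,2,3$.*

*Proof.* If $g$ is one of the $f_i$, this follows from Lemma 7. Otherwise, let $\mu\|x\|^2-2c^\top x+\beta$ be its polynomial. Then $\mu,\beta\ge0$ and $\|c\|^2-\mu\beta=1$. Put $c_j=c^\top\nu_j=-[g,f_j]$, and number the three facets so that $c_1\le c_2\le c_3$.

The facet of $g$ has a vertex $v\notin Q_1$. Choose $i\in\{2,3\}$ with $v\in Q_i$, taking $i=2$ if $v\in R_{23}$. Let $\bar c=c-c_i\nu_i$. By (4),
$$
\rho^2:=\|\bar c\|^2-\mu\beta=1-c_i^2\ge0.
$$

For $j\ne i$, let $e_j$ be the inward unit normal of $R_{ij}$ in $\Pi_i$. Then $\nu_j=(\cos\gamma_j)\nu_i+(\sin\gamma_j)e_j$, where $\gamma_j$ is the angle between $\nu_i$ and $\nu_j$. By Lemma 7, $0<\gamma_j<\pi/3$, and both $\sin\gamma_j$ and $\tan(\gamma_j/2)$ are at most $\delta$. Taking inner products with $c$ gives
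$$
\bar c^\top e_j=\frac{c_j-c_i\cos\gamma_j}{\sin\gamma_j}=\frac{c_j-c_i}{\sin\gamma_j}+c_i\tan\frac{\gamma_j}2.\tag{6}
$$

*Case 1: $v$ lies in the open sector.* Lemma 8 and (6) give
$$
0\le\rho/3\le\bar c^\top e_1\le c_i\tan(\gamma_1/2).
$$
Hence $c_i\ge0$ and $\rho\le3\delta$. The first equality in (6) gives $c_1\ge c_i\cos\gamma_1\ge0$. For all $j$, therefore,
$$
1-c_j^2\le1-c_i^2\cos^2\gamma_1\le\rho^2+\sin^2\gamma_1\le10\delta^2.
$$

*Case 2: $v\in R_{23}$.* Let $r=v/\|v\|$. By (4) and (6),
$$
\bar c^\top r\ge0,\qquad\bar c^\top e_1\le\delta,\qquad\bar c^\top e_3\ge-\delta.
$$
Since $e_1=(\sin\alpha_2)r-(\cos\alpha_2)e_3$, Lemma 7 gives $\bar c^\top e_3\le2.5\,\delta$ and $\bar c^\top r\le2\delta$. Thus $\|\bar c\|\le4\delta$. For all $j$,
$$
1-c_j^2\le\|c\|^2-c_j^2\le\|c-c_2\nu_j\|^2\le(\|\bar c\|+\|\nu_2-\nu_j\|)^2\le25\delta^2.\qquad∎
$$

We now express these estimates in the original Euclidean coordinates.

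**Lemma 10.** *Every inscription of $P_k$ has a facet with $\|h_j\|\ge1/\delta$. Moreover, there is a unit vector $u$ such that, for all vertices $v_i$ and facet normals $h_j$,*
$$
|u^\top v_i|\le\delta,\qquad\|h_j^\perp\|^2\le4+27\delta^2\|h_j\|^2,
$$
*where $\perp$ denotes orthogonal projection onto $u^\perp$.*

*Proof.* Write $f_i(y)=s_i-a_i^\top y$, and renumber so that $s_1$ is smallest. By (5) and Lemma 7,
$$
\|a_1-a_i\|^2-(s_i-s_1)^2=\|\nu_1-\nu_i\|^2\le\delta^2.
$$
Every vertex $v$ belongs to some $Q_i$, and then
$$
f_1(v)=(f_1-f_i)(v)\le-(s_i-s_1)+\sqrt{\delta^2+(s_i-s_1)^2}\le\delta.
$$
So $0\le f_1\le\delta$ on the whole polytope. In particular, $0<s_1\le\delta$. Since $\|a_1\|^2=1+s_1^2$, the normal $a_1/s_1$ of $Q_1$ has length at least $1/\delta$. With $u=a_1/\|a_1\|$, we also get $|u^\top v|\le|s_1-f_1(v)|\le\delta$.

Let $g(y)=s-a^\top y$ be any facet function, and put $t=u^\top a$. Since $[g,f_1]=t\|a_1\|-ss_1$, expansion gives
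$$
t^2-s^2=[g,f_1]^2-(s\|a_1\|-ts_1)^2.
$$
Using $\|a\|^2-s^2=1$ and Lemma 9, we obtain
$$
\|a^\perp\|^2=1-[g,f_1]^2+(s\|a_1\|-ts_1)^2\le25\delta^2+4s^2+2\delta^2t^2.
$$
Both $1$ and $t^2$ are at most $\|a\|^2$. Dividing by $s^2$ proves the assertion for $h=a/s$. ∎

## 5 Lower bounds

### 5.1 SDP

*Proof of Theorem 1.* Let $X$ be an inscription matrix of $P_k$. Its diagonal contains the numbers $1+\|h_j\|^2$. The first assertion follows from Lemma 10, and in particular $\delta^2\operatorname{tr}X\ge1$.

With $u$ as in that lemma, define vectors in the five-dimensional space $u^\perp\oplus\mathbb R^2$ by
$$
v_i'=\Big(\frac{v_i^\perp}{\sqrt2},\ \frac{u^\top v_i}{\sqrt2\,\delta},\ z_i\Big),\qquad
h_j'=\big(\sqrt2\,h_j^\perp,\ \sqrt2\,\delta\,u^\top h_j,\ 0\big).
$$
The first two components of $v_i'$ each have squared length at most $1/2$, so we can choose $z_i$ with $\|v_i'\|=1$. Also $h_j'^\top v_i'=h_j^\top v_i$.

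Let $X'$ be the Gram matrix of $(1,0)$, $(1,v_i')$, and $(1,-h_j')$. It belongs to $\mathcal F$, has rank at most 6, and has the same block $S$ as $X$.

Lemma 10 gives $\|h_j'\|^2\le8+56\delta^2\|h_j\|^2$. Computing traces as in (3),
$$
\operatorname{tr}X'\le1+2n+9m+56\delta^2\operatorname{tr}X\le(57+2n+9m)\,\delta^2\operatorname{tr}X.
$$
By the upper bound theorem [8], $m\le n(n-3)/2$. The last expression is therefore at most $\frac92n^2\cdot121\cdot4^{-k}\operatorname{tr}X\le\eta_k\operatorname{tr}X$. ∎

**Corollary 11.** *Let $k\ge20$, and let $X$ be any inscription matrix of $P_k$.*

1. *For all real weights $\lambda_{ij}$, the objective of (2) at $X$ exceeds the optimal value by at least $4^k/242$.*
2. *Let $C\succ0$ have condition number less than $1/\eta_k$, and let $\psi$ be any real-valued function of the block $S$. Then $X$ does not minimize $\operatorname{tr}(CX)+\psi(S)$ over $\mathcal F$.*

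*Proof.* Passing from $X$ to $X'$ leaves every function of $S$ unchanged. It lowers the trace by at least $\frac12\operatorname{tr}X\ge4^k/242$. For the second part,
$$
\operatorname{tr}(CX')\le\lambda_{\max}(C)\,\eta_k\operatorname{tr}X<\lambda_{\min}(C)\operatorname{tr}X\le\operatorname{tr}(CX).\qquad∎
$$

One tuning method in [3, Section 5.2] chooses the weights to minimize the duality gap at a known inscription. By weak duality, that gap is exponentially large for $P_k$, whichever inscription is supplied.

### 5.2 Alternating projection

The other two algorithms in [3] alternate between the matrices of rank at most $d+1$ and a constraint set $\Omega$. Here $\Omega$ is either the closure of the feasible set of (1) or the affine space defined by its equations. We take all projections in the Frobenius norm.

**Corollary 12.** *Run either algorithm for $P_k$ from $X_0\in\Omega$. If the $N$-th iterate is within distance 1 of an inscription matrix, then $(2N+1)\|X_0\|\ge4^k/121-1$.*

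*Proof.* The lengths of successive projection steps do not increase, because the preceding point is always a candidate for the next projection. The first step has length at most $\|X_0\|$. Hence $\|X_N\|\le(2N+1)\|X_0\|$. Now apply the first assertion of Theorem 1. ∎

## 6 Conclusion

The tightness theorems of [3] cannot be extended to all inscribable 4-polytopes. For $P_k$, the trace of every inscription matrix exceeds that of another feasible matrix with the same slack block by an exponential factor. Neither tuning the slack weights nor reweighting the trace with subexponential condition number removes the gap.

Suitable weights exist for every polygon [3, Theorem 6]. The least dimension in which all weights can fail is therefore three or four, and we leave dimension three open. Our construction also depends on three non-simplex facets, so it does not settle the simplicial case on which the experiments in [3] were run. Finally, our bounds concern the matrices produced by the algorithms. They do not exclude recovering an inscription from such a matrix by further processing.

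## A Cut computations

### A.1 Weights on the comparator

The corners $(1,1,0)$ and $(1,0,1)$ are attained by the Hamiltonian cycles
$$
(o,b_3,w_2,b_0,w_3,b_1,t_1,t_3,t_2,b_2,w_1),\qquad
(o,b_3,w_1,b_2,w_3,b_0,w_2,b_1,t_1,t_2,t_3).
$$

For $(\frac12,\frac12,1)$, put weight 1 on $w_1b_3$, $b_0w_2$, $b_0w_3$, $b_1t_1$, $b_2t_2$, and $ot_3$. Put weight 0 on $b_0w_1$ and weight $1/2$ on the other ten edges. All vertex sums are 2.

If an edge of weight 1 crosses a nontrivial cut, moving one endpoint across does not increase the cut weight. We may therefore contract these six edges successively, which keeps all vertex sums equal to 2. Five vertices remain, and any two are joined by total weight at most 1. Every cut has a side with at most two vertices, so its weight is at least 2.

An admissible weighting is the following.

| Edges | Weight |
|---|---|
| $t_1t_2$ and the four edges at $w_1$ | $1/2$ |
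| $b_1w_2,\ b_1w_3$ | $7/12$ |
| $b_3w_2,\ b_2w_3,\ ot_3,\ t_1t_3,\ t_2t_3$ | $2/3$ |
| $b_0w_2,\ b_0w_3$ | $3/4$ |
| $ob_3,\ b_1t_1,\ b_2t_2$ | $5/6$ |

Again all vertex sums are 2. A cut with at least four edges has weight above 2 unless it consists of exactly four edges of weight $1/2$. Since a cut meets the triangle in an even number of edges, the only such cut is $\partial w_1$.

In a cube with one truncated vertex, the only cuts with at most three edges surround a single vertex or the triangle. Adding $o$ to such a set gives a cut of $T$ with at least four edges. Thus the only remaining nontrivial cut surrounds the triangle, and it has weight $7/3$.

### A.2 Weights on $D$ and $D'$

In both graphs the edge bounds and vertex equations are immediate. All edges on a given concentric cycle have the same weight, which exceeds $1/2$. The edges between two consecutive cycles, which we call a *layer*, have total weight above 2. A cut therefore has weight above 2 if it contains four cycle edges or a whole layer.

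Any remaining nontrivial cut splits exactly one cycle $C$ into two arcs. Two edges of $C$ and the off-cycle edges at one vertex of $C$ together weigh exactly 2. It suffices to find two vertices of $C$ whose off-cycle edges are distinct and are all cut.

Suppose first that all cycles adjacent to $C$ lie on the same side. Since no whole layer is cut, the other side is an arc of $C$ with at least two vertices. Its edges to other cycles are all cut, which gives the two required vertices. The only exception is a two-vertex arc of $C_1$ containing $p_0$ or $p_\infty$, and there the chord supplies the second cut edge.

Otherwise, $C$ has an inner and an outer neighboring cycle on opposite sides. Each intermediate cycle contains at least four disjoint pairs of consecutive vertices with one vertex attached inward and the other outward. The two arcs split at most two of these pairs. Each unsplit pair contains a vertex whose off-cycle edges are cut, which again gives the two required vertices.
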